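# Exact Tail Asymptotics for Distributed Agreement on Activity Driven Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the probability that a consensus protocol on an activity driven network is still at distance at least $\epsilon$ from agreement after $K$ switching periods. Ogura, Tagawa, and Masuda bounded its decay rate for sparse and for fast-switching networks. We first obtain the exact rate $\gamma$ as an explicit function of the model parameters, for all activity rates, switching periods, and non-consensus initial states, when $\epsilon$ is below a threshold depending on these data. We then show that, for all but countably many such $\epsilon$, the probability is asymptotic to $CK^r\gamma^K$, and we determine $r$. This requires that an activated node does not contact all other nodes, that all activity rates are below one, and that the smallest is at most $1-1/n$, where $n$ is the number of nodes. When the first condition holds and the smallest activity rate is at most $3/4$, we also give an explicit bound with the exact rate that is valid for every $K$.

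## I. Introduction

Consensus protocols let the nodes of a network average their states by local exchanges, and they underlie many methods for coordination and distributed estimation [1]. When the links are random, one wants to know how likely it is that the nodes still disagree at a given time. The usual answer combines Markov's inequality with the second largest eigenvalue of an expected update matrix [2], [3].

Ogura, Tagawa, and Masuda [4] applied this method to the *activity driven network* [5], a temporal network whose nodes initiate contacts at different rates. Because the expected matrix is a sum of exponentially many terms, they worked with networks having at most one active node at a time. They obtained a bound $\gamma_{\rm SP}$ on the decay rate for a sparse approximation of the model, and a bound $\gamma_{\rm FS}$ for the model itself when the switching period is sufficiently small. Later studies [6], [7] address mean-square convergence of related discrete-time protocols.

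The sharpest general result we know on the probability of disagreement is due to Bajović, Xavier, Moura, and Sinopoli [8]. For the operator norm of a product of i.i.d. symmetric stochastic matrices, they identify the decay rate with the probability of the most likely disconnected collection of graphs. Their theorem gives the probability up to a factor $e^{o(K)}$, and it leaves a maximization over cuts, which they reduce to a minimum cut problem for gossip and link failure models.

In this paper, we determine the subexponential factor and solve the maximization for the activity driven network. Let $a_1\le\dots\le a_n$ be the activity rates and $m$ the number of contacts of an activated node. Assume that $m\le n-2$, $a_1\le 1-1/n$, and $a_n<1$. Our main result (Theorem V.2) states that, for every switching period and non-consensus initial state, the probability of disagreement equals $CK^r\gamma^K(1+O(1/K))$, where $C>0$ and
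$$
\gamma=(1-a_1)\prod_{j=2}^n\Bigl(1-\frac{ma_j}{n-1}\Bigr),\qquad r=\Bigl\lfloor\frac{\log(h/\epsilon)}{\log(1/\theta)}\Bigr\rfloor .
$$
Here $\theta$ is explicit, $h>0$ measures the largest deviation from the average that a least active node can acquire, and $\epsilon\in(0,h)$ lies outside a countable set. The rate $\gamma$ is independent of the switching period and is strictly smaller than $\gamma_{\rm FS}$.

The proof rests on a finite-state description that applies to any i.i.d. sequence of undirected networks. It uses two known ideas: Rabin's argument for isolated cut points of probabilistic automata [9], and Zhan's theorem that finitely many doubly stochastic matrices generate a semigroup with countable closure [10]. Restrictions on automata with doubly stochastic transitions have also been studied in [11].

Section II describes the model and the bounds of [4], and Section III gives the finite-state description. The rate and the polynomial factor are computed in Sections IV and V. Section VI proves the finite-time bound, and Section VII gives an example.

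### A. Mathematical Preliminaries

The node set is $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. We write $e_i$ for the standard basis vectors, $\mathbf 1_S$ for the indicator vector of $S\subset\mathcal V$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Let $\mathcal A$ be the space of constant vectors and $\Pi$ the orthogonal projection onto $\mathcal A^\perp$. We set $v_i=\Pi e_i/\|\Pi e_i\|$, $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$, and $x_+=\max(x,0)$.

For symmetric matrices, $\lambda_{n-1}$ is the second largest eigenvalue and $\preceq$ is the semidefinite order. The Laplacian matrix of an undirected network $G$ is $L_G$, and that of the single edge $\{i,j\}$ is $L_{ij}$.

## II. Problem Setting

In this section, we specify the network and the protocol, and then recall the bounds to be improved.

### A. Activity Driven Network

**Definition II.1 ([5]).** Let $0<a_1\le\dots\le a_n\le1$ and let $m\in\{1,\dots,n-1\}$. The activity driven network is the i.i.d. sequence $\{G_k\}_{k\ge0}$ of snapshots generated as follows.

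1. The nodes are activated independently, node $i$ with probability $a_i$.
2. Each activated node independently selects a uniformly random set of $m$ other nodes.
3. Two nodes are adjacent when at least one of them has selected the other.

We set $p=m/(n-1)$. A snapshot with exactly one activated node is called a *single star*.

### B. Consensus Protocol

Each snapshot is held for a time $\Delta t>0$, during which $dx/dt=-L_{G_k}x$. The samples $z_k=x(k\Delta t)$ satisfy
$$
z_{k+1}=W_{G_k}z_k,\qquad W_G=e^{-\Delta tL_G}.
$$
The matrix $W_G$ is symmetric, positive definite, and stochastic. Hence $\|\Pi z_k\|$ is nonincreasing, and the probability studied in [4] is
$$
P_K(\epsilon)=P\Bigl(\sup_{k\ge K}\|\Pi z_k\|\ge\epsilon\Bigr)=P(\|\Pi z_K\|\ge\epsilon).
$$

We have $W_Gy=y$ if and only if every edge of $G$ joins equal entries of $y$. Define
$$
q(y)=P(W_{G_0}y=y),\qquad q(S)=q(\mathbf 1_S).
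$$
Thus $q(S)$ is the probability that no edge leaves $S$, and $q(y)\le q(S)$ whenever $S$ is a union of level sets of $y$.

Let $\kappa=\Delta t/(1+\Delta t)$. If $\{i,j\}$ is an edge of $G$, then $W_G^2\preceq(I+2\Delta tL_G)^{-1}\preceq(I+2\Delta tL_{ij})^{-1}\preceq I-\frac\kappa2L_{ij}$. Therefore,
$$
\|y\|^2-\|W_Gy\|^2\ge\frac\kappa2(y_i-y_j)^2. \tag{1}
$$

### C. Existing Bounds

Let $G_k''$ be the subgraph of $G_k$ that retains the star of only one activated node, if there is any. The fast-switching theorem of [4] bounds the decay rate of $P_K(\epsilon)$, for sufficiently small $\Delta t$, by
$$
\gamma_{\rm FS}=\lambda_{n-1}(E[W_{G_0''}^2]).
$$
Since $W_{G_0''}^2$ has trace at least $n-m$, we have $\gamma_{\rm FS}\ge1-p$. The bound therefore tends to one as $n\to\infty$ with $m$ fixed. It also tends to one as $\Delta t\to0$.

The sparse approximation $\{G_k'\}$ in [4] assumes $\sum_ia_i\le1$. Its snapshot is a random star centered at $i$ with probability $a_i$ and is empty otherwise. The corresponding bound is $\gamma_{\rm SP}=\lambda_{n-1}(E[W_{G_0'}^2])$.

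## III. Finite-State Description

In this section, $\{G_k\}$ is an arbitrary i.i.d. sequence of undirected networks on $\mathcal V$. We show that $P_K(\epsilon)$ is governed by a finite Markov chain with a triangular transition matrix, unless $\epsilon$ belongs to a countable set.

Let $\mathcal G$ be the finite set of snapshots having positive probability. For $\mathcal B\subset\mathcal G$, a *product over $\mathcal B$* is a finite, possibly empty, product of matrices $W_G$ with $G\in\mathcal B$. It is *complete* if every member of $\mathcal B$ occurs in it. Let $\mathcal S_{\mathcal B}$ be the closure of the set of products over $\mathcal B$. This set is compact and closed under multiplication. Let $Q_{\mathcal B}$ be the orthogonal projection onto the vectors fixed by all $W_G$ with $G\in\mathcal B$.

The countability assertion below is a special case of [10, proof of Theorem 5.12]. We give a short proof for our setting, using a sorting argument as in [12].

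**Proposition III.1.** The powers of any complete product over $\mathcal B$ converge to $Q_{\mathcal B}$. The set $\mathcal S_{\mathcal B}$ is countable and contains $Q_{\mathcal B}$.

*Proof.* Let $M$ be complete and let $y$ be a unit vector with $Q_{\mathcal B}y=0$. Then $y$ sums to zero on each connected component of the union of the networks in $\mathcal B$. Some component contains an entry of modulus at least $n^{-1/2}$. Sorting the entries of this component splits it into an upper and a lower part separated by a gap of at least $n^{-3/2}$.

Apply the factors of $M$ in order. The gap cannot shrink while no edge joins the two parts. By (1), the first factor with such an edge lowers the squared norm by at least $\kappa/(2n^3)$. Hence $\|My\|\le\alpha:=(1-\kappa/(2n^3))^{1/2}$. All factors preserve $\ker Q_{\mathcal B}$, so a product containing $b$ disjoint complete blocks is within $\alpha^b$ of $Q_{\mathcal B}$. This proves the convergence and shows that $Q_{\mathcal B}\in\mathcal S_{\mathcal B}$.

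We prove countability by induction, starting from $\mathcal S_\emptyset=\{I\}$. By the induction hypothesis,
$$
\mathcal T=\{W_G:G\in\mathcal B\}\cup\bigcup_{\mathcal B'\subsetneq\mathcal B}\mathcal S_{\mathcal B'}
$$
is countable and compact, and it contains $I$. Consider a convergent sequence of products over $\mathcal B$. Cut each greedily into shortest complete blocks and an incomplete remainder. If the number of blocks is unbounded, the limit is $Q_{\mathcal B}$. Suppose that it is at most $b$. Each block consists of an incomplete product and one further factor, so the sequence lies in the compact set $\mathcal T^{2b+1}$ of products of $2b+1$ elements of $\mathcal T$. Thus $\mathcal S_{\mathcal B}\subset\{Q_{\mathcal B}\}\cup\bigcup_b\mathcal T^{2b+1}$, which is countable. ∎

Write $\mathcal S=\mathcal S_{\mathcal G}$ and define
$$
\mathcal O=\{M\Pi z_0:M\in\mathcal S\}\subset\mathcal A^\perp,\qquad \mathcal E=\{\|y\|:y\in\mathcal O\}.
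$$
Both sets are countable and compact. Let $\mathcal O_\epsilon=\{y\in\mathcal O:\|y\|>\epsilon\}$. A *$\rho$-chain of length $r$* is a sequence $y^0,\dots,y^r\in\mathcal O_\epsilon$ such that $q(y^j)=\rho$ for all $j$ and $y^{j+1}\in\mathcal Sy^j\setminus\{y^j\}$ for $j<r$.

**Theorem III.2.** Let $\epsilon>0$ with $\epsilon\notin\mathcal E$, and let $\Lambda$ be the finite set of positive values of $q$ on $\mathcal O_\epsilon$. There are polynomials $f_\lambda$ such that, for all sufficiently large $K$,
$$
P_K(\epsilon)=\sum_{\lambda\in\Lambda}f_\lambda(K)\lambda^K. \tag{2}
$$
If $\Lambda\ne\emptyset$ and $\rho=\max\Lambda$, then the lengths of $\rho$-chains have a finite maximum $r$, and there is $C>0$ such that
$$
P_K(\epsilon)=CK^r\rho^K(1+O(1/K)). \tag{3}
$$

*Proof.* For $y,y'\in\mathcal O$, write $y\sim y'$ if, for every $M\in\mathcal S$, the numbers $\|My\|$ and $\|My'\|$ lie on the same side of $\epsilon$. These numbers belong to $\mathcal E$ and $\|M\|\le1$. Therefore,
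$$
\|y-y'\|<\operatorname{dist}(\epsilon,\mathcal E)\quad\Longrightarrow\quad y\sim y'. \tag{4}
$$
The distance in (4) is positive, so there are finitely many equivalence classes.

Since $y\sim y'$ implies $My\sim My'$, the class of $\Pi z_k$ is a Markov chain. By (4) and approximation of $M$ by finite products, the class of $My$ is reachable from that of $y$ for every $M\in\mathcal S$. Call a class *live* if it is contained in $\mathcal O_\epsilon$. Then $P_K(\epsilon)$ is the probability of being in a live class at time $K$, and a live class can be reached only from live classes.

We next show that the chain never returns to a class it has left. Suppose that $My\sim y$ for a finite product $M$, and let $\mathcal B$ be the set of snapshots occurring in $M$. Then $M^ky\sim y$ for all $k$, so Proposition III.1 and (4) give $Q_{\mathcal B}y\sim y$. For every $G\in\mathcal B$, it follows that
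$$
W_Gy\sim W_GQ_{\mathcal B}y=Q_{\mathcal B}y\sim y .
$$
Thus no factor of $M$ moves the class of $y$, as claimed.

For a class $\sigma$, let $\mathcal B(\sigma)$ be the set of snapshots mapping $\sigma$ into itself, and let $\lambda_\sigma=P(G_0\in\mathcal B(\sigma))$. Every $y\in\sigma$ satisfies $q(y)\le\lambda_\sigma$. Applying the preceding argument to a complete product over $\mathcal B(\sigma)$, we obtain
$$
Q_{\mathcal B(\sigma)}y\in\sigma,\qquad q(Q_{\mathcal B(\sigma)}y)=\lambda_\sigma\qquad(y\in\sigma). \tag{5}
$$
Hence $\lambda_\sigma\in\Lambda\cup\{0\}$ for every live class, and the largest of these values is $\rho$ when $\Lambda\neq\emptyset$.

Decomposing a trajectory according to the classes it visits gives
$$
\sum_{K\ge0}P_K(\epsilon)x^K=\sum_{\pi=(\sigma_0,\dots,\sigma_\ell)}c_\pi x^\ell\prod_{j=0}^{\ell}\frac1{1-\lambda_{\sigma_j}x}.
$$
The finite sum runs over the paths of distinct live classes starting at the class of $\Pi z_0$, and $c_\pi>0$ is the product of the transition probabilities along $\pi$. Partial fractions yield (2). Let $d$ be the largest number of classes with $\lambda_\sigma=\rho$ on one path. The pole at $1/\rho$ has order exactly $d$, because all contributions to the coefficient of $(1-\rho x)^{-d}$ are positive. This proves (3) with $d-1$ in place of $r$.

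It remains to show that $r=d-1$. Follow a path attaining $d$, and apply the projection in (5) at each class with $\lambda_\sigma=\rho$. This produces a $\rho$-chain of length $d-1$.

Conversely, let $y^0,\dots,y^\ell$ be a $\rho$-chain. The class $\sigma$ of $y^j$ satisfies $\lambda_\sigma=\rho=q(y^j)$, so every snapshot in $\mathcal B(\sigma)$ fixes $y^j$. Suppose that $y^{j+1}=My^j$ lies in $\sigma$. By (4), every finite product $M'$ sufficiently close to $M$ maps $y^j$ into $\sigma$. All its factors then come from $\mathcal B(\sigma)$, so $M'y^j=y^j$. Letting $M'\to M$ gives $y^{j+1}=y^j$, a contradiction. The classes of the chain are therefore distinct and lie on one path, whence $\ell\le d-1$. ∎

## IV. Exact Decay Rate

In this section, we return to the activity driven network and compute its decay rate. An activated node selects at least one of $s$ specified other nodes with probability
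$$
\phi(s)=1-\binom{n-1-s}{m}\Big/\binom{n-1}{m}.
$$
This function is nondecreasing, with $\phi(1)=p$ and $\phi(n-1)=1$. Define
$$
q_s=\prod_{i\le s}\bigl(1-a_i\phi(n-s)\bigr)\prod_{j>s}\bigl(1-a_j\phi(s)\bigr),\qquad\gamma=\max_{1\le s\le n/2}q_s. \tag{6}
$$
The following proposition shows that (6), which takes $O(n^2)$ arithmetic operations to evaluate, solves the maximization over all cuts.

**Proposition IV.1.** The maximum of $q(S)$ over nonempty proper subsets of $\mathcal V$ is $\gamma$. If $m\le n-2$ and $a_1\le1-1/n$, then
$$
\gamma=q_1=(1-a_1)\prod_{j=2}^n(1-pa_j), \tag{7}
$$
and a nonzero $y\in\mathcal A^\perp$ satisfies $q(y)=\gamma$ if and only if it is a multiple of some $v_i$ with $a_i=a_1$.

*Proof.* By taking complements, we may assume $s=|S|\le n/2$. Independence gives
$$
q(S)=\prod_{i\in S}(1-a_i\phi(n-s))\prod_{j\notin S}(1-a_j\phi(s)).
$$
Exchanging $i\in S$ and $j\notin S$ changes the product of their two factors by $(a_i-a_j)(\phi(n-s)-\phi(s))$. Hence the $s$ least active nodes form an optimal set of size $s$, which proves the first assertion.

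Now impose the additional assumptions, let $2\le s\le n/2$, and put $\delta=\phi(s)-p$. This is the probability that a selection misses one specified node and meets a specified set of $s-1$ further nodes. It is positive because $m\le n-2$. The event occurs whenever the selection lies inside the latter set, so $\delta\ge1-\phi(n-s)$.

In the ratio $q_s/q_1$, the factor of node $1$ is thus at most $1+a_1\delta/(1-a_1)$. The factor of any other node $i$ is at most
$$
\frac{1-a_i\phi(s)}{1-a_ip}=1-\frac{a_i\delta}{1-a_ip}\le1-\frac{a_1\delta}{1-a_1/(n-1)}.
$$
Consequently,
$$
\frac{q_s}{q_1}<\exp\Bigl(a_1\delta\Bigl[\frac1{1-a_1}-\frac{n-1}{1-a_1/(n-1)}\Bigr]\Bigr)\le1,
$$
where the last inequality is equivalent to $a_1\le1-1/n$. This proves (7).

Moreover, $q(\{i\})=\frac{1-a_i}{1-pa_i}\prod_j(1-pa_j)$ equals $\gamma$ exactly when $a_i=a_1$. Finally, suppose that $y\in\mathcal A^\perp$ is not a multiple of any $v_i$. If $n\ge4$, some union of its level sets has between $2$ and $n-2$ elements, so $q(y)<\gamma$. If $n=3$, its entries are distinct and $q(y)=\prod_j(1-a_j)<\gamma$. ∎

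To describe the thresholds at which $\gamma$ is attained, define
$$
h=\max\{\|y\|:y\in\mathcal O,\ q(y)\ge\gamma\}. \tag{8}
$$
The maximum exists because $\{y:q(y)\ge\gamma\}$ is a finite union of subspaces and $0=Q_{\mathcal G}\Pi z_0\in\mathcal O$. Given Proposition IV.1, the first inequality in the next theorem also follows from [8, Theorem 9].

**Theorem IV.2.** Let the activity rates, $m$, and $\Delta t>0$ be arbitrary, and let $z_0\notin\mathcal A$. For every $\epsilon>0$,
$$
\limsup_{K\to\infty}P_K(\epsilon)^{1/K}\le\gamma<\gamma_{\rm FS}.
$$
If $\gamma>0$, then $h>0$ and $P_K(\epsilon)^{1/K}\to\gamma$ for every $\epsilon\in(0,h)$, while the upper limit is strictly less than $\gamma$ for every $\epsilon>h$.

*Proof.* By Proposition IV.1, $q\le\gamma$ on $\mathcal A^\perp\setminus\{0\}$. For $\epsilon\notin\mathcal E$, the assertions on $P_K(\epsilon)$ follow from Theorem III.2 and (8). They extend to the remaining $\epsilon$ because $P_K$ is monotone and $\mathcal E$ is countable.

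Take a nonempty proper set $S$ with $q(S)=\gamma$, and let $y=\Pi\mathbf 1_S/\|\Pi\mathbf 1_S\|$. The random variable $y^\top W_{G_0''}^2y$ is always positive, and it equals one when no edge of $G_0$ leaves $S$. This event has probability $\gamma<1$. Taking expectations gives $\gamma_{\rm FS}>\gamma$.

To prove $h>0$, we first show that the nonzero space $U=\operatorname{span}\mathcal O$ equals $\mathcal A^\perp$. It is invariant under $L_G$ for all $G\in\mathcal G$, since $L_G$ is a polynomial in $W_G$.

Suppose that $m\le n-2$, and take distinct nodes $i,j,k$. Activate all nodes and let $j$ and $k$ avoid $i$. Let $i$ select either $N\cup\{j\}$ or $N\cup\{k\}$, where $N$ is a fixed set of $m-1$ nodes outside $\{i,j,k\}$. With all other selections unchanged, the two Laplacians differ by $L_{ij}-L_{ik}$. Hence $U$ is invariant under the difference of any two edge Laplacians. The sum of all edge Laplacians is $nI$ on $\mathcal A^\perp$, so $U$ is invariant under each $L_{ij}$. It therefore contains some $e_i-e_j$ and is invariant under all transpositions $I-L_{k\ell}$. Thus $U=\mathcal A^\perp$.

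If $m=n-1$, then $\gamma=\prod_i(1-a_i)>0$ implies that every single star belongs to $\mathcal G$. The Laplacian of the star centered at $i$ acts on $\mathcal A^\perp$ as $I+(n-1)v_iv_i^\top$. Hence $U$ contains some $v_i$, and then every $v_j$ because $v_j^\top v_i\ne0$.

Finally, let $\mathcal B$ consist of the snapshots with no edge leaving $S$. Since $Q_{\mathcal B}$ fixes $\Pi\mathbf 1_S\in U$, there is $y'\in\mathcal O$ with $Q_{\mathcal B}y'\neq0$. This vector belongs to $\mathcal O$ and satisfies $q(Q_{\mathcal B}y')\ge\gamma$, so $h>0$. ∎

## V. Polynomial Factor

In this section, we compute the exponent $r$ in (3). Under the assumptions of (7), the most persistent disagreement is that of one least active node with all the others. We therefore need to know how much of its deviation such a node can retain after a contact. Define
$$
w(t)=\frac1{m+1}+\frac{m-1}{m}e^{-t}+\frac{e^{-(m+1)t}}{m(m+1)},\qquad\xi=\frac{nw(\Delta t)-1}{n-1}.
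$$
The function $w$ appears in [4] as the diagonal entry of $e^{-tL}$ at a leaf of a single star. The next proposition shows that this configuration is extremal among all snapshots and their products.

**Proposition V.1.** Let $M$ be a product over $\mathcal G$ in which node $i$ is non-isolated in at least one factor. Then, for all $j$,
$$
|v_i^\top Mv_i|\le\xi,\qquad|v_j^\top Mv_i|\le\max\Bigl(\xi,\frac1{n-1}\Bigr).
$$
If $i$ is a leaf of a single star $G$, then $v_i^\top W_Gv_i=\xi$. In particular, $0<\xi<1$.

*Proof.* Let $u(t)=(1-e^{-(m+1)t})/(m+1)$. Direct calculation gives $w(0)=1$, $w'=u-w$, and $w-u\ge e^{-(m+1)t}$.

Let $i$ have degree $d_i\ge1$ in a snapshot $G$, and consider the probability vector $f(t)=e^{-tL_G}e_i$. A node $k$ of degree at least $m$ satisfies $f_k'\le1-(m+1)f_k$, and hence
$$
f_k(t)\le u(t)+f_k(0)e^{-(m+1)t}. \tag{9}
$$
If $d_i\ge m$, this gives $f_i\le w$. Otherwise $i$ is not activated, so all its neighbors are activated and have degree at least $m$. By (9),
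$$
(f_i-w)'\le d_i(u-f_i)-(u-w)\le-d_i(f_i-w),
$$
and again $f_i\le w$. For a leaf of a single star, the entry of the center is $u$ and $f_i'=u-f_i$, so $f_i=w$.

Write $w=w(\Delta t)$. We have shown that $[W_G]_{kk}\le w$ for every non-isolated node $k$. Positive definiteness then gives $[W_G]_{ki}\le w$ for such $k$, while $[W_G]_{ki}=0$ for isolated $k$.

The factors of $M$ applied before the first contact of $i$ fix $e_i$, and stochastic matrices do not increase the largest entry of a vector. Therefore $0\le M_{ji}\le w$ for all $j$. Since
$$
v_j^\top Mv_i=\frac{nM_{ji}-1}{n-1},
$$
only the inequality $v_i^\top Mv_i\ge-\xi$ remains to be proved.

If $i$ is non-isolated in exactly one factor $W_G$, then $v_i^\top Mv_i=v_i^\top W_Gv_i>0$. Otherwise, write $M=M_2M_1$ with a contact of $i$ in each part. The probability vectors $f=M_1e_i$ and $g=M_2^\top e_i$ have entries at most $w$. Expanding $\sum_k(w-f_k)(w-g_k)\ge0$ gives $M_{ii}\ge2w-nw^2$. Hence
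$$
nM_{ii}-1\ge-\min\bigl(1,(nw-1)^2\bigr)\ge-(nw-1),
$$
as required. ∎

Set $\theta=\xi$ if $a_1<a_2$, and $\theta=\max(\xi,1/(n-1))$ if $a_1=a_2$. When $n\ge2m+2$, we have $\theta=\xi$ in both cases. We can now state the main result.

**Theorem V.2.** Assume that $m\le n-2$, $a_1\le1-1/n$, and $a_n<1$. Let $\Delta t>0$ and $z_0\notin\mathcal A$. For every $\epsilon\in(0,h)$ outside the countable compact set $\mathcal E$, there is $C>0$ such that
$$
P_K(\epsilon)=CK^r\gamma^K(1+O(1/K)),\qquad r=\Bigl\lfloor\frac{\log(h/\epsilon)}{\log(1/\theta)}\Bigr\rfloor, \tag{10}
$$
with $\gamma$ given by (7). The estimate $P_K(\epsilon)=\Theta(K^r\gamma^K)$ holds for every $\epsilon\in(0,h)$ not of the form $h\theta^j$ with integer $j$. Moreover,
$$
\max_{i:\,a_i=a_1}|[\Pi z_0]_i|\le\sqrt{\frac{n-1}{n}}\,h\le\max_i|[\Pi z_0]_i|. \tag{11}
$$
In particular, (11) determines $h$ when the activity rates are equal.

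*Proof.* Since $a_n<1$, all single stars belong to $\mathcal G$. Since $m\le n-2$, those avoiding a node $i$ connect $\mathcal V\setminus\{i\}$. By Proposition III.1, $\mathcal S$ thus contains a matrix acting on $\mathcal A^\perp$ as $v_iv_i^\top$.

We apply Theorem III.2, in which $\rho=\gamma$. By Proposition IV.1, every element of a $\gamma$-chain is a multiple of some $v_i$ with $a_i=a_1$. Consider consecutive elements $cv_i$ and $c'v_j=M(cv_i)$. They differ, so all finite products sufficiently close to $M$ move $v_i$ and must contain a contact of $i$. Proposition V.1 gives $|c'|\le\theta|c|$ in the limit. A chain of length $\ell$ therefore requires $h\theta^\ell>\epsilon$.

Conversely, start from a vector $\pm hv_i$ attaining (8). If $G$ is a single star with leaf $i$, then $v_iv_i^\top W_G$ multiplies this vector by $\xi$. If there is another least active node $j$, then $v_jv_j^\top$ maps it to a multiple of $v_j$ and multiplies its norm by $1/(n-1)$. Repeating the better available operation gives a chain of length $\ell$ whenever $h\theta^\ell>\epsilon$. It also shows that $h\theta^j\in\mathcal E$ for all $j\geq0$. This proves (10).

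If $\epsilon$ is not of the form $h\theta^j$, it lies between two thresholds outside $\mathcal E$ having the same $r$. Monotonicity gives the second assertion.

Finally, $|v_i^\top y|=\sqrt{n/(n-1)}\,|y_i|$ on $\mathcal A^\perp$. The lower bound in (11) follows by applying $v_iv_i^\top$ to $\Pi z_0$. The upper bound holds because stochastic matrices do not increase the maximum norm. ∎

**Remark V.3.** For $m\le n-2$, the conclusions of Theorem V.2 also hold for the sparse approximation $\{G_k'\}$, with $\gamma$ replaced by
$$
\gamma'=1-a_1-p\sum_{j\ge2}a_j<\gamma_{\rm SP}
$$
and with $h$ and $\mathcal E$ defined for that model. There, $q(S)=1-\sum_{i\in S}a_i\phi(n-s)-\sum_{j\notin S}a_j\phi(s)$, where $s=|S|$. If $2\le s\le n/2$ and $i$ is least active in $S$, then, with $\delta=\phi(s)-p$,
$$
q(\{i\})-q(S)\ge\delta\Bigl(\sum_{j\ne i}a_j-a_i\Bigr)>0.
$$
The optimal cuts again isolate one least active node. The rest of the proofs of Theorems IV.2 and V.2 applies with single stars as the snapshots.

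## VI. Finite-Time Bound

Theorem V.2 does not specify $C$ or the time at which the asymptotic behavior sets in. In this section, we derive an explicit bound with the same rate $\gamma$. Its basis is a one-step estimate whose contraction constant is independent of $n$ and $m$.

**Proposition VI.1.** Assume that $m\le n-2$ and $a_1\le3/4$. Let $c=\kappa/1152$. For a unit vector $y\in\mathcal A^\perp$, let $X=1-\|W_{G_0}y\|^2$. Then $E[(1-X/c)_+]\le\gamma$.

*Proof.* Put $\eta=(1-p)(1-2/n)$ and $b_j=a_j(1-p)/(1-pa_j)$. We have $b_j\ge b_1$ and $b_1\le3/4$, so $e^{-2b_1}\le1-b_1$. Therefore,
$$
\prod_j(1-a_j+a_j\eta)=\prod_j(1-pa_j)\Bigl(1-\frac{2b_j}n\Bigr)\le(1-b_1)\prod_j(1-pa_j)=q_1\le\gamma. \tag{12}
$$
Call two nodes *far* if their entries in $y$ differ by at least $1/24$. By (1), an edge between far nodes forces $X\ge c$. We distinguish three cases.

First, suppose that two consecutive entries in the sorted vector $y$ differ by at least $1/24$. The corresponding cut is crossed with probability at least $1-\gamma$, which proves the claim.

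Second, suppose that there is no such gap and that $\operatorname{osc}(y)>1/6$. Every node is then far from at least three others. Indeed, the entries not far from a given node span less than $2/24$, and two further entries could extend this span by less than $2/24$. An activated node avoids three specified nodes with probability at most $(1-p)(1-2/(n-2))\le\eta$. Hence $P(X<c)\le\gamma$ by (12).

Third, suppose that $\operatorname{osc}(y)\le1/6$, which forces $n\ge36$. We reveal the selections one node at a time. Let $L^{(j)}$ be the Laplacian of the star created by node $j$, or zero if $j$ is inactive, and set
$$
B_j=I+\Delta t\sum_{i\le j}L^{(i)},\qquad F_j=1-y^\top B_j^{-1}y=\min_x\bigl(1-2y^\top x+x^\top B_jx\bigr).
$$
Each edge is created at most twice, so $W_{G_0}^2\preceq(I+2\Delta tL_{G_0})^{-1}\preceq B_n^{-1}$. Thus $X\ge F_n$.

Let $u=B_{j-1}^{-1}y$. Completing the square and using $B_{j-1}\succeq I$, we obtain
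$$
F_j-F_{j-1}\ge\min_x\bigl(\|x-u\|^2+\Delta t\,x^\top L^{(j)}x\bigr)\ge\kappa Y_j .
$$
Here $Y_j$ is the sum of squared deviations of $u$ from its mean over the nodes of the star of $j$, and $Y_j=0$ if $j$ is inactive. The last inequality holds because the nonzero Laplacian eigenvalues of a star are at least one. The variables $D_j=(1-18F_j/\kappa)_+\in[0,1]$ therefore satisfy
$$
D_j\le(D_{j-1}-18Y_j)_+\le D_{j-1}(1-18Y_j)_+ . \tag{13}
$$

The vector $u$ depends only on the nodes preceding $j$. Since $B_{j-1}^{-1}$ is symmetric and stochastic, $u\in\mathcal A^\perp$ and $\operatorname{osc}(u)\le1/6$. If $D_{j-1}>0$, then also $\|u\|\ge y^\top u=1-F_{j-1}\ge17/18$. The appendix shows that, for every fixed $u$ with these three properties,
$$
E[(1-18Y_j)_+\mid j\text{ is activated}]\le\eta. \tag{14}
$$
Iterating (13) and using (12) and (14), we get $E[D_n]\le\gamma$. Since $(1-X/c)_+\le D_n$, the claim follows. ∎

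**Theorem VI.2.** Assume that $m\le n-2$ and $a_1\le3/4$. Let $\Delta t>0$ and $0<\epsilon<\|\Pi z_0\|$, and put
$$
R=2304\Bigl(1+\frac1{\Delta t}\Bigr)\log\frac{\|\Pi z_0\|}{\epsilon}.
$$
Then, for every $K\ge0$,
$$
P_K(\epsilon)\le e^R\Bigl(1+\frac{(1-\gamma)K}{\gamma R}\Bigr)^R\gamma^K.
$$

*Proof.* Let $s\ge0$ and $\tau=e^{-sc}$. By convexity,
$$
(1-X)^s\le e^{-sX}\le\tau+(1-\tau)(1-X/c)_+.
$$
Applying Proposition VI.1 at each step gives
$$
E[\|\Pi z_K\|^{2s}]\le(\gamma+(1-\gamma)\tau)^K\|\Pi z_0\|^{2s}.
$$
Since $(\|\Pi z_0\|/\epsilon)^{2s}=\tau^{-R}$, Markov's inequality yields
$$
P_K(\epsilon)\le\tau^{-R}\gamma^K\exp\bigl(K\tau(1-\gamma)/\gamma\bigr).
$$
Choose $s$ so that $\tau^{-1}=1+(1-\gamma)K/(\gamma R)$. The exponential is then at most $e^R$. ∎

We have not optimized the constant $2304$, but the degree $R$ has the correct order in the following sense. Jensen's inequality gives $\xi\ge e^{-2\Delta t}$, and (11) gives $h=\|\Pi z_0\|$ for $z_0=e_1$. For this initial state and $\Delta t\le1$, the exponent in Theorem V.2 therefore satisfies $R\le9216(r+1)$.

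## VII. Numerical Example

In this section, we evaluate our formulas for $n=50$, $m=2$, and $a_i=0.1$ for all $i$. Equation (7) gives $\gamma\approx0.7366$, whereas $\gamma_{\rm FS}\ge47/49\approx0.9592$ for every $\Delta t$. If $n$ grows with the other parameters fixed, then $\gamma\to0.9e^{-0.2}$ while $\gamma_{\rm FS}\to1$.

Now take $z_0=e_1$ and $\epsilon=0.1$, so that $h=\sqrt{0.98}$. For $\Delta t=1$, we find $\theta\approx0.516$ and $P_K(\epsilon)=\Theta(K^3\gamma^K)$. For $\Delta t=0.1$, we find $\theta\approx0.907$ and $P_K(\epsilon)=\Theta(K^{23}\gamma^K)$. The switching period changes the polynomial factor and leaves the exponential rate unchanged.

## VIII. Conclusion

We have replaced the eigenvalue bounds of [4] by the exact decay rate at small thresholds, without assuming sparsity or fast switching. Under the assumptions of Theorem V.2, we have also determined the polynomial factor that logarithmic asymptotics leave open, and under those of Theorem VI.2 we have obtained an explicit bound valid at all times. We have not computed the constant $C$, and the asymptotic equivalence (10) is not claimed for thresholds in $\mathcal E$.

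## Appendix

We prove (14). Let $n\ge4$, and let $u\in\mathcal A^\perp$ satisfy $\operatorname{osc}(u)\le1/6$ and $\|u\|\ge17/18$, so that $\|u\|^2\ge8/9$. For $N\subset\mathcal V\setminus\{j\}$, define
$$
Y(N)=\min_{x\in\mathbb R}\sum_{k\in N\cup\{j\}}(u_k-x)^2=\frac1{|N|+1}\sum_{\{k,\ell\}\subset N\cup\{j\}}(u_k-u_\ell)^2.
$$
This function is nondecreasing under inclusion. Let $N$ be a uniformly random $m$-subset of $\mathcal V\setminus\{j\}$, and write $Y=Y(N)$ and $\mu=E[Y]$.

We first bound the mean. The sum of $(u_k-u_\ell)^2$ over all pairs is $n\|u\|^2$, and the pairs containing $j$ contribute $A=\|u\|^2+nu_j^2\ge\|u\|^2$. Hence
$$
\mu=\frac p{m+1}\Bigl(A+\frac{m-1}{n-2}(n\|u\|^2-A)\Bigr)\ge\frac{pm}{m+1}\|u\|^2\ge\frac{4p}9. \tag{15}
$$

We next bound the variance. Obtain $N'$ from $N$ by exchanging a uniformly random member with a uniformly random nonmember in $\mathcal V\setminus\{j\}$. This is a step of the reversible Bernoulli–Laplace chain on the $m$-subsets of an $(n-1)$-element set, whose spectral gap is $(n-1)/(m(n-1-m))$ [13]. Its Poincaré inequality and the monotonicity of $Y$ give
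$$
\operatorname{Var}Y\le m(1-p)E[(Y(N)-Y(N'))_+^2]\le(1-p)E\sum_{\ell\in N}\bigl(Y(N)-Y(N\setminus\{\ell\})\bigr)^2.
$$
Let $\bar u$ be the mean of $u$ over $N\cup\{j\}$, and let $\bar u_\ell$ be the mean after removing $\ell$. Then
$$
Y(N)-Y(N\setminus\{\ell\})=\frac m{m+1}(u_\ell-\bar u_\ell)^2=\frac{m+1}m(u_\ell-\bar u)^2.
$$
Each of these differences is at most $1/36$, and their sum is at most $2Y$. Therefore $\operatorname{Var}Y\le(1-p)\mu/18$.

Finally, let $b=\max(\mu,1/9)$ and $x=\mu/b\le1$. By (15), $x\ge\min(1,4p)\ge\max(p,4/n)$. Since $(1-18Y)_+\le(1-Y/b)^2$, we obtain
$$
E[(1-18Y)_+]\le(1-x)^2+\frac{(1-p)x}2\le(1-p)\Bigl(1-\frac x2\Bigr)\le\eta,
$$
which is (14). ∎
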